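# A Short Proof of the Error Estimates for Physics-Informed Neural Networks Solving Allen–Cahn and Cahn–Hilliard Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. bound the total error of physics-informed neural networks (PINNs) for the Allen–Cahn (AC) and Cahn–Hilliard (CH) equations in two ways: by the generalization error, and by the training loss plus Monte-Carlo terms. We derive all four bounds from one integration of a pointwise inequality. The boundary flux is never split into separate terms, and the same one-line estimate handles its integral and its sample mean. The argument gives the stated rate $M_{sb}^{-1/2}$ in the number of boundary points, where the original one gives $M_{sb}^{-1/4}$. It covers Residuals-RAE weights, Latin hypercube sampling, and networks that depend on the sample. The printed statements need some corrections, which we justify by counterexamples.

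## 1. Introduction

Deep neural networks are now widely used as trial functions for partial differential equations. A physics-informed neural network [2] is trained by minimizing the residuals of the equation and of its initial and boundary conditions at finitely many points. A central question in its analysis is whether a small training loss forces a small error.

The usual answer combines an energy estimate, Grönwall's inequality, and a quadrature estimate for each squared residual. Mishra and Molinaro [3] developed this strategy, including for semilinear heat equations with Lipschitz nonlinearities. De Ryck et al. [4] treated periodic boundary residuals for the Navier–Stokes equations, and Qian et al. [5] studied equations of second order in time. Gao and Zakharian [6] gave a short abstract version, in which the stability inequality and the quadrature bounds are hypotheses. Among phase-field models, Buck and Temam [7] treated the two-dimensional CH equation with a continuous loss and networks valued in $[-1,1]$. Mukherjee et al. [8] treated the one-dimensional AC equation with periodicity built into the network.

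The closest work is that of Zhang et al. [1]. Their main error bounds are [1, Theorems 3.2, 3.3, 4.2 and 4.3], which culminate, for both equations, in

$$
\mathcal E(\theta)^2=\mathcal O\big(\mathcal E_T(\theta)^2+M_{tb}^{-1/2}+M_{int}^{-1/2}+M_{sb}^{-1/2}\big). \tag{1.1}
$$

Here $\mathcal E$ is the total error, $\mathcal E_T^2$ is the training loss, and $M_{tb},M_{int},M_{sb}$ count the initial, interior and boundary points. Their existence results for networks with small residuals are separate approximation statements, which we neither use nor reprove.

In this work we give a simpler proof of these four bounds. It is still an energy method, but the steps come in a different order. For each equation we establish a pointwise inequality with a flux $F$. One weighted integration bounds the whole error by three integrals, which we sample *before* estimating the flux. This replaces the two Grönwall arguments, the term-by-term boundary estimates and the eleven quadrature estimates of [1]. The regularity lemmas of [1] are not needed, and the sampling estimate assumed there is proved here in a few lines.

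The new order also matters for the rate. In [1] the boundary sampling error appears under a square root, so that argument yields only $M_{sb}^{-1/4}$ in (1.1). In ours it never enters the root.

Some of the statements in [1] are false if read literally. We prove them with the following conventions, and Appendix B shows that (a)–(c) are necessary.

- **(a)** The initial residual is retained. It occurs in the losses defined in [1], but is dropped from Theorems 3.2 and 4.2 there.
- **(b)** When a second network approximates $\mu=\Delta u$, the residuals written $\Delta R_{sb1},\Delta R_{sb2}$ in [1] are the jumps of the errors in $\mu$ and $\nabla\mu$. This is how the proof there uses them.
- **(c)** The unspecified constant in the exponent of [1] cannot in general be the Lipschitz constant of the nonlinearity. For CH it must depend on the network. Our prefactor does so only through a boundary norm that already appears in the loss.
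- **(d)** Since the points are random, (1.1) is asserted with probability at least $1-\delta$.

The individual tools are classical. Exponential weights are standard in parabolic theory, and adding a linear term to the nonlinearity is the familiar convex splitting [9]. Expressing periodic boundary terms through jumps follows [4, 5]. Lemma 2.1 uses the representation behind the Koksma–Hlawka inequality [10], which Mishra and Rusch [11] applied to trained networks.

Section 2 fixes the notation and contains the common argument. Sections 3 and 4 apply it to the AC and CH equations, and Section 5 concludes. The appendices contain a variance calculation and the counterexamples.

## 2. Preliminary Study of the Losses and the Sampling

### 2.1. Basic setup and notation

Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain with outer normal $n$. Put $\Omega=D\times(0,T)$ and $\Sigma=\partial D\times(0,T)$, and identify $D$ with $D\times\{0\}$.

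Boundary points are paired by a measure-preserving involution $x\mapsto x^*$ satisfying $n(x^*)=-n(x)$ almost everywhere. The setting of [1] is $D=-D$ and $x^*=-x$. The usual pairing of opposite faces of a box is also allowed. For a scalar or vector function on $\Sigma$, write

$$
g^*(x,t)=g(x^*,t),\qquad [g]=g-g^*.
$$

We set $\|v\|_{C^1(\Sigma)}=\sup_\Sigma\max(|v|,|\nabla v|)$. Any larger norm may be used instead.

A classical solution belongs to $C^1(\overline\Omega)$ and has continuous second spatial derivatives in $\Omega$. The only property of tanh networks used in the proofs is smoothness. Fix a closed box $B$ whose interior contains $\overline\Omega$, and let $N_\theta$ be one plus the largest $C^{d+3}(B)$ norm of the networks in use. Throughout, $\hat u=u_\theta-u$, and $C$ denotes constants independent of $\theta$, $\delta$ and the sample sizes.

### 2.2. Monte-Carlo (Latin hypercube) sampling

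For $\Lambda\in\{D,\Omega,\Sigma\}$, take a Latin hypercube sample, or an independent uniform sample, in a unit cube. Map it to points $z_1,\dots,z_M\in\Lambda$ by a fixed map that carries the uniform law to the uniform law, and put

$$
Qg=\frac{|\Lambda|}{M}\sum_{i=1}^M g(z_i).
$$

On $\Sigma$ we replace $g$ in this sum by $(g+g^*)/2$, so that both points of each pair are counted. The three rules are denoted $Q_{tb},Q_{int},Q_{sb}$, and we abbreviate

$$
\mathfrak m=M_{tb}^{-1/2}+M_{int}^{-1/2}+M_{sb}^{-1/2}.
$$

Every fixed $g$ satisfies the standard variance bound (proved in Appendix A)

$$
\mathbb E\Big|\int_\Lambda g-Qg\Big|^2\le \frac{2|\Lambda|}{M}\,\|g\|_{L^2(\Lambda)}^2. \tag{2.1}
$$

A trained network depends on the sample, so we need a version that is uniform in $g$.

**Lemma 2.1.** *Fix a bounded measurable function $b$ on $\Lambda$. There is a random variable $Z\ge0$ with $\mathbb EZ\le CM^{-1/2}$ such that*

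$$
\Big|\int_\Lambda bg-Q(bg)\Big|\le Z\,\|g\|_{C^{d+1}(B)}\qquad\text{for all }g\in C^{d+1}(B).
$$

**Proof of Lemma 2.1.** Let $\chi$ be a smooth cutoff, equal to $1$ on $\overline\Omega$ and supported in the interior of $B$. Let $H_y(z)=1$ if $y\le z$ in every coordinate, and $H_y(z)=0$ otherwise. The fundamental theorem of calculus gives

$$
g(z)=\int_B H_y(z)\,\partial_1\cdots\partial_{d+1}(\chi g)(y)\,dy,\qquad z\in\overline\Omega .
$$

So we may take $Z=C\int_B\big|\int_\Lambda bH_y-Q(bH_y)\big|\,dy$. Applying (2.1) for each $y$ bounds $\mathbb EZ$. ∎

### 2.3. The errors and the Residuals-RAE weights

Let $R_{tb}=\hat u(\cdot,0)$. Each equation will supply a dissipation density $P\ge0$, a squared interior residual $\rho\ge0$, boundary residuals $R_{sbj}$, and a coefficient $\Gamma\ge0$. The total, generalization and training errors of [1], with sums normalized as quadrature rules, are

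$$
\begin{aligned}
\mathcal E^2&=\int_\Omega(\hat u^2+P),\\
\mathcal E_G^2&=\int_D R_{tb}^2+\int_\Omega\rho+\Gamma\sum_j\Big(\int_\Sigma|R_{sbj}|^2\Big)^{1/2},\\
\mathcal E_T^2&=Q_{tb}R_{tb}^2+Q_{int}(\lambda\rho)+\Gamma\sum_j\big(Q_{sb}|R_{sbj}|^2\big)^{1/2}.
\end{aligned}
$$

Each $R_{sbj}$ is a jump, so $|R_{sbj}|^*=|R_{sbj}|$. Symmetrizing $Q_{sb}$ has therefore not changed the loss.

As in [1], the weights $\lambda$ are the converged Residuals-RAE weights, that is, the fixed point of the moving-average update. Put $r_i=\rho(z_i)^{1/2}$, and let $S_i$ index the $k$ interior points nearest to $z_i$, including $z_i$ itself. Then

$$
\lambda_i=\frac{M_{int}}{k}\,\frac{\sum_{j\in S_i}r_j}{\sum_l r_l}\ \ge\ \frac{M_{int}\,r_i}{k\sum_l r_l}.
$$

Chebyshev's sum inequality $\big(\sum r_i\big)\big(\sum r_i^2\big)\le M_{int}\sum r_i^3$ gives

$$
Q_{int}\,\rho\le k\,Q_{int}(\lambda\rho). \tag{2.2}
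$$

If all $r_i$ vanish, (2.2) holds for any weights. We use nothing else about $\lambda$, so unweighted PINNs are included with $k=1$.

### 2.4. From a pointwise inequality to the total error

**Lemma 2.2.** *Fix $a\ge0$ and $q\ge2$. Suppose that for each $\theta$ there are a number $A\ge2$ and a field $F\in C(\overline\Omega;\mathbb R^d)$, continuously differentiable in $x$ in $\Omega$ with bounded divergence, such that*

$$
\partial_t(\hat u^2)+\tfrac12P\le a\hat u^2+2\rho+\operatorname{div}F\quad\text{in }\Omega, \tag{2.3}
$$

$$
|\Sigma|^{1/2}\,\big|[F]\big|\le 2A\Gamma\sum_j|R_{sbj}|\quad\text{on }\Sigma. \tag{2.4}
$$

*Suppose also that $\rho$ and $F$ are polynomials of degree at most $q$ in the networks and their derivatives of order at most two, with bounded coefficient functions independent of $\theta$. Put $C_0=2Ae^{(a+1)T}$. Then*

$$
\mathcal E^2\le C_0\,\mathcal E_G^2. \tag{2.5}
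$$

*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $\theta$,*

$$
\mathcal E^2\le kC_0\,\mathcal E_T^2+C\delta^{-1}N_\theta^{\,q}\,\mathfrak m. \tag{2.6}
$$

**Proof of Lemma 2.2.** With $\omega=e^{-(a+1)t}$, inequality (2.3) reads

$$
\partial_t(\omega\hat u^2)+\omega\big(\hat u^2+\tfrac12P\big)\le2\omega\rho+\operatorname{div}(\omega F).
$$

Integrate over $\Omega$ and discard the nonnegative term at $t=T$:

$$
\tfrac12e^{-(a+1)T}\mathcal E^2\le\int_DR_{tb}^2+2\int_\Omega\rho+\int_\Sigma\omega F\cdot n. \tag{2.7}
$$

Let $I$ be either $\int_\Sigma$ or $Q_{sb}$. Both are positive, have mass $|\Sigma|$, and are invariant under $*$. Since $n^*=-n$, (2.4) and the Cauchy–Schwarz inequality give

$$
I(\omega F\cdot n)=\tfrac12I\big(\omega[F]\cdot n\big)\le A\Gamma\sum_j\big(I|R_{sbj}|^2\big)^{1/2}. \tag{2.8}
$$

Taking $I=\int_\Sigma$ proves (2.5).

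Each integrand in (2.7) is a finite sum of terms $bg$. Here $b$ is bounded and independent of $\theta$, and $g$ is a monomial in the networks and their derivatives, so that $\|g\|_{C^{d+1}(B)}\le CN_\theta^q$. By Lemma 2.1, replacing the three integrals by $Q_{tb},Q_{int},Q_{sb}$ costs at most $N_\theta^qZ$, where $Z$ does not depend on $\theta$ and $\mathbb EZ\le C\mathfrak m$. Markov's inequality gives $Z\le C\mathfrak m/\delta$ with probability at least $1-\delta$. Now (2.2) and (2.8) with $I=Q_{sb}$ prove (2.6). ∎

**Remark 2.1 (the form of the bounds in [1]).** For fixed $\delta$, (2.6) is (1.1). As in [1], the implied constant involves a smoothness norm of the network.

The prefactor in [1] is written $(e^{(1+2m)T}-1)/(1+2m)$, with an unspecified constant $m$. It tends to infinity with $m$, so we may choose $m$ to make it at least $2kC_0$. The quantity $C_T$ of [1] is obtained by adding a multiple of $M^{-1/2}$ to each sum in $\mathcal E_T^2$, including those under square roots. The bound by $C_T$ follows from (2.6), because

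$$
\Gamma X^{1/2}+cM_{sb}^{-1/2}\le\sqrt2\,\Gamma\big(X+(c/\Gamma)^2M_{sb}^{-1/2}\big)^{1/2}\qquad (X,c\ge0).
$$

If $\Gamma=0$, the fluxes below vanish on $\Sigma$ and no boundary sampling term arises.

## 3. Physics-Informed Neural Networks for the Allen–Cahn Equation

### 3.1. Allen–Cahn equation

Let $u$ be a classical solution of

$$
u_t-\epsilon^2\Delta u+f(u)=0,\qquad u(\cdot,0)=\psi,\qquad [u]=0,\quad[\nabla u]=0,
$$

where $f$ is a polynomial. Fix $L\ge0$ such that $f'\ge-L$ on an interval containing the values of $u$ and of the networks considered. Such an $L$ exists on every bounded interval. If $f$ has odd degree and positive leading coefficient, the interval can be $\mathbb R$, so there is no restriction on the networks. For $f(s)=s^3-s$ one can take $L=1$.

### 3.2. Physics-informed neural networks

The residuals are

$$
R_{int}=\partial_tu_\theta-\epsilon^2\Delta u_\theta+f(u_\theta),\qquad R_{sb1}=[\hat u],\qquad R_{sb2}=[\nabla\hat u].
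$$

Put $K=\|u\|_{C^1(\Sigma)}+\|u_\theta\|_{C^1(\Sigma)}$. The errors of [1] correspond to

$$
P=2\epsilon^2|\nabla\hat u|^2,\qquad\rho=R_{int}^2,\qquad\Gamma=\epsilon^2|\Sigma|^{1/2}K.
$$

### 3.3. Error analysis

**Theorem 3.1** (cf. [1, Theorems 3.2 and 3.3]). *For the AC equation,*

$$
\mathcal E^2\le4e^{(2+2L)T}\,\mathcal E_G^2.
$$

*With probability at least $1-\delta$, simultaneously for all $\theta$,*

$$
\mathcal E^2\le4ke^{(2+2L)T}\,\mathcal E_T^2+C\delta^{-1}N_\theta^{\,q}\big(M_{tb}^{-1/2}+M_{int}^{-1/2}+M_{sb}^{-1/2}\big),
$$

*where $q=2\max(1,\deg f)$.*

**Proof of Theorem 3.1.** Multiply $\hat u_t-\epsilon^2\Delta\hat u+f(u_\theta)-f(u)=R_{int}$ by $2\hat u$. With $F=2\epsilon^2\hat u\nabla\hat u$, this gives

$$
\begin{aligned}
\partial_t(\hat u^2)+P&=2\hat uR_{int}-2\hat u\big(f(u_\theta)-f(u)\big)+\operatorname{div}F\\
&\le(1+2L)\hat u^2+\rho+\operatorname{div}F.
\end{aligned}
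$$

Hence (2.3) holds with $a=1+2L$. Since $[F]=2\epsilon^2(R_{sb1}\nabla\hat u+\hat u^*R_{sb2})$, (2.4) holds with $A=2$. The equation shows that $\Delta u$ is bounded, and hence so is $\operatorname{div}F$. Finally, $\rho$ and $F$ are polynomials of degree at most $q$ of the required kind. Lemma 2.2 applies. ∎

## 4. Physics-Informed Neural Networks for the Cahn–Hilliard Equation

### 4.1. Cahn–Hilliard equation

Let $\alpha,\kappa>0$, and let $f$ be a cubic with positive leading coefficient. Let $(u,\mu)$ be a classical solution of

$$
u_t+\alpha\kappa\Delta\mu-\kappa\Delta f(u)=0,\qquad\mu=\Delta u,\qquad u(\cdot,0)=\psi,\qquad[u]=0,\quad[\nabla u]=0.
$$

### 4.2. Physics-informed neural networks

For networks $u_\theta,\mu_\theta$, put $\hat\mu=\mu_\theta-\mu$ and

$$
R_{int1}=\mu_\theta-\Delta u_\theta,\qquad R_{int2}=\partial_tu_\theta+\alpha\kappa\Delta\mu_\theta-\kappa\Delta f(u_\theta),
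$$

$$
R_{sb1}=[\hat u],\qquad R_{sb2}=[\nabla\hat u],\qquad R_{sb3}=[\hat\mu],\qquad R_{sb4}=[\nabla\hat\mu].
$$

For a periodic solution, these four jumps are the jumps of the networks and their gradients. The single-network formulation is the case $\mu_\theta=\Delta u_\theta$.

Put $K=\max_{v\in\{u,\mu\}}\big(\|v\|_{C^1(\Sigma)}+\|v_\theta\|_{C^1(\Sigma)}\big)$. The errors of [1] correspond to

$$
P=2\alpha\kappa|\Delta\hat u|^2,\qquad\rho=R_{int2}^2+\alpha\kappa R_{int1}^2,\qquad\Gamma=2\alpha\kappa|\partial D|^{1/2}K.
$$

### 4.3. Error analysis

The proof in [1] bounds $|\Delta f(u_\theta)-\Delta f(u)|$ by a multiple of $|\hat u|$. No such bound holds, because the difference involves $\Delta\hat u$. We use the one-sided inequality (4.1) instead.

**Theorem 4.1** (cf. [1, Theorems 4.2 and 4.3]). *For the CH equation there is a constant $C_1$, depending only on $D,T,\alpha,\kappa,f$ and $\|u\|_{C^1(\overline\Omega)}$, such that*

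$$
\mathcal E^2\le C_1(1+K^2)\,\mathcal E_G^2.
$$

*With probability at least $1-\delta$, simultaneously for all $\theta$,*

$$
\mathcal E^2\le kC_1(1+K^2)\,\mathcal E_T^2+C\delta^{-1}N_\theta^{6}\big(M_{tb}^{-1/2}+M_{int}^{-1/2}+M_{sb}^{-1/2}\big).
$$

**Proof of Theorem 4.1.** Write $f'(s)=c(s-s_0)^2-c_0$ with $c>0$, and put $U=u-s_0$ and $V=u_\theta-s_0$. Define

$$
L=|c_0|+c\sup_\Omega\big(U^2+|\nabla u|^2\big),\qquad h=f(u_\theta)-f(u)+L\hat u,\qquad p=\hat\mu+\frac L\alpha\hat u.
$$

Then $\nabla h=(cV^2-c_0+L)\nabla\hat u+c(V+U)\hat u\nabla u$. Young's inequality and $\frac12(V+U)^2\le V^2+U^2$ give

$$
\nabla h\cdot\nabla\hat u\ge(L-c_0-cU^2)|\nabla\hat u|^2-\tfrac c2|\nabla u|^2\hat u^2\ge-L\hat u^2. \tag{4.1}
$$

Since $p-\Delta\hat u=R_{int1}+L\hat u/\alpha$, we also have

$$
2p\Delta\hat u\ge|\Delta\hat u|^2-(p-\Delta\hat u)^2\ge|\Delta\hat u|^2-2R_{int1}^2-2L^2\alpha^{-2}\hat u^2. \tag{4.2}
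$$

The error equation is $\hat u_t+\alpha\kappa\Delta p-\kappa\Delta h=R_{int2}$, because the terms containing $L$ cancel. Multiplying it by $2\hat u$ yields

$$
\partial_t(\hat u^2)+2\alpha\kappa\,p\Delta\hat u+2\kappa\nabla h\cdot\nabla\hat u=2\hat uR_{int2}+\operatorname{div}F,
$$

where

$$
F=2\alpha\kappa(p\nabla\hat u-\hat u\nabla p)+2\kappa\hat u\nabla h.
$$

Inserting (4.1) and (4.2) proves (2.3) with $a=1+2\kappa L+2\kappa L^2/\alpha$.

The field $F$ is a fixed polynomial in $(\hat u,\nabla\hat u,\hat\mu,\nabla\hat\mu,u,\nabla u)$ whose monomials have degree $2$, $3$ or $4$. On $\Sigma$, each of these six arguments has size at most $K$. The first four have jumps $R_{sb1},\dots,R_{sb4}$, and the last two have no jump. The mean value theorem therefore gives

$$
\big|[F]\big|\le C(K+K^3)\sum_{j=1}^4|R_{sbj}|.
$$

This is (2.4) with $A=C(1+K^2)$, after enlarging $C$.

The equations show that $\Delta u$, $\Delta f(u)$ and $\Delta\mu$ are bounded, and hence so is $\operatorname{div}F$. Finally, $\rho$ has degree at most $6$ in the networks and their derivatives. Lemma 2.2 applies with $q=6$. ∎

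## 5. Conclusion

With the conventions (a)–(d), the four main error bounds of [1] all follow from inequality (2.7).

- Each equation enters only through a pointwise inequality and the jump of one flux.
- The single estimate (2.8) serves both the integral and the sample. Sampling before applying it gives the rate $M_{sb}^{-1/2}$.
- The Residuals-RAE weights cost at most the factor $k$.
- The $C^4$ hypothesis on the solution in [1, Theorems 3.3 and 4.3] is unnecessary.

## Appendix A. Auxiliary result

We prove (2.1) for completeness. Owen [12] obtains a sharper constant.

It suffices to show that a function on the unit cube with variance $\sigma^2$ has an unbiased sample mean with variance at most $2\sigma^2/M$. The symmetrization on $\Sigma$ is harmless, since it preserves the integral and does not increase the $L^2$ norm. The claim is immediate for independent points and for $M=1$.

In a Latin hypercube with $M\ge2$, each coordinate axis is divided into $M$ equal cells. Independently for each coordinate, the points are assigned to the cells by a uniform permutation and placed uniformly within them. Each point is thus uniform in the cube.

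For two distinct points, the joint density in one coordinate is $M/(M-1)$ when the cells differ, and $0$ otherwise. This is the kernel of

$$
G=\frac{M\Pi_0-\Pi_1}{M-1},
$$

where $\Pi_0$ and $\Pi_1$ are the orthogonal projections of $L^2(0,1)$ onto constants and onto cellwise constant functions. The operator $G$ fixes constants and has norm $1/(M-1)\le1$ on their orthogonal complement. Its tensor power therefore has norm at most $1/(M-1)$ on functions of mean zero.

Each covariance is consequently at most $\sigma^2/(M-1)$. The variance of the mean is at most

$$
\frac{\sigma^2}M+\frac{M-1}M\cdot\frac{\sigma^2}{M-1}=\frac{2\sigma^2}M. \qquad ∎
$$

## Appendix B. Why the corrections are necessary

Nothing in this appendix is used in the proofs above. Take $D=(-1,1)$, $u=\mu=0$, $\alpha=\kappa=1$ and, unless stated otherwise, $f(s)=s^3-s$.

We may use $C^3$ functions in place of networks. Indeed, tanh networks with one hidden layer approximate any $C^3$ function, with its derivatives up to order three, uniformly on compact sets [13, Theorem 4.1]. A second hidden layer can be inserted using $\tau^{-1}\tanh(\tau y)\to y$ as $\tau\to0$. All quantities below are continuous under such approximation.

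**(a) The initial residual.** Let $u_\theta=1$ and $\mu_\theta=0$. For both equations every interior and boundary residual vanishes, while $\mathcal E^2=|\Omega|$. This contradicts [1, Theorems 3.2 and 4.2] as printed.

**(b) The jumps of $\mu_\theta$.** Suppose $R_{sb3},R_{sb4}$ were replaced by $[\Delta\hat u],[\nabla\Delta\hat u]$. Take a smooth $2$-periodic function $\zeta\ge0$ with $\int_D\zeta=1$ that vanishes for $|x|\le1-\eta$. Define $w$ by $w''=\zeta$ and $w(0)=w'(0)=0$, so that $|w|\le\eta$ on $D$. Fourier series give a smooth periodic solution of

$$
v_t+v_{xxxx}+v_{xx}=\zeta,\qquad v(\cdot,0)=0.
$$

Put $u_\theta=sv$ and $\mu_\theta=s(v_{xx}-w)$. The initial residual and all the modified boundary residuals vanish, while $R_{int1}=-sw$ and $R_{int2}=-s^3(v^3)_{xx}$. The modified $\mathcal E_G^2$ is thus at most $2T\eta^2s^2+O_\eta(s^6)$.

On the other hand, $\int_Dv\,dx=t$ gives $\mathcal E^2\ge s^2T^3/6$. Letting $s\to0$ and then $\eta\to0$ makes $\mathcal E^2/\mathcal E_G^2$ unbounded, even with $K\le1$.

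**(c) The constant.** For AC, take $f=0$ and $u_\theta=e^{-\epsilon^2\pi^2j^2t}\cos(\pi jx)$ with $j$ a positive integer. Then

$$
\mathcal E_G^2=1,\qquad\mathcal E^2\ge1-e^{-2\epsilon^2\pi^2j^2T}.
$$

Using the Lipschitz constant of $f$ in the prefactor of [1] gives $e^T-1$. This is too small when $T<\ln2$ and $j$ is large.

For CH, take $T=2$ and $0<\eta<1$, and put

$$
y(t)=\frac1{\eta+(1-t)_+^6},\qquad b(t)=2(1-t)_+^5,\qquad u_\theta=y+\tfrac12bx^2,\qquad\mu_\theta=b.
$$

Then $y'=3by^2$ and $yb^2\le4$. Direct calculation gives $R_{int1}=0$ and

$$
R_{int2}=b+\tfrac12b'x^2-9yb^2x^2-\tfrac{15}4b^3x^4,
$$

which is bounded uniformly in $\eta$. Also $|R_{tb}|\le2$, and the only nonzero boundary residual satisfies $|R_{sb2}|=2b\le4$.

We have $K=O(\eta^{-7/6})$, even if time derivatives are included in the boundary norm. Hence $\mathcal E_G^2=O(\eta^{-7/6})$. But $u_\theta=1/\eta$ for $t\ge1$, so $\mathcal E^2\ge2\eta^{-2}$. No constant independent of the network can therefore bound $\mathcal E^2/\mathcal E_G^2$.
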